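\documentclass[draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\In}{\mathrm{I}}
\newcommand{\Out}{\mathrm{O}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\mf}{\mathrm{maxflow}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

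\title{Short Proofs of the Tightness of the Refined Singleton Bound for Coherent Network Error Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear network code on an acyclic multicast network, a codebook of dimension $\omega\le r_t$ has minimum distance at most $r_t-\omega+1$ at a sink node $t$ whose transfer matrix has rank $r_t$. Yang, Yeung and Ngai proved that, for any given local encoding kernels and any $0<\omega\le\min_t r_t$, one codebook attains this refined Singleton bound at all the sink nodes if the field has more than $\sum_t\binom{|\cE|}{r_t-\omega}$ elements, where $\cE$ is the edge set. We prove this theorem, with the same field size, by one averaging step that needs no induction and no auxiliary lemma. We also give a short proof of their companion theorem, in which the kernels are fitted to a classical code of sufficient minimum distance, again with the same field size. Finally, we show that rescaling the source edges solves both design problems. This lowers the field size that suffices for the second problem when only the distances at the sink nodes are required.
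\end{abstract}

\begin{IEEEkeywords}
Network error correction, network coding, Singleton bound, random linear code, generalized Reed-Solomon code.
\end{IEEEkeywords}

\section{Introduction}

If the nodes of an error-free network may combine the symbols they receive, a source can multicast at the smallest of its maximum flows to the sink nodes. This was discovered by Ahlswede \emph{et al.} \cite{flow}, and Li, Yeung and Cai \cite{linear} proved that linear combinations are enough. Koetter and M\'edard \cite{alg} described linear network codes by transfer matrices. Such codes can be found edge by edge, as shown by Jaggi \emph{et al.} \cite{poly}, or at random, as shown by Ho \emph{et al.} \cite{ho}.

\subsection{Network Error Correction}

Cai and Yeung \cite{nec1,nec2} considered networks in which some edges corrupt their symbols, and obtained a Singleton bound that is tight over large fields. Zhang \cite{zhang} and Yang, Yeung and Ngai \cite{yyn} refined it to a separate bound for each sink node.

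The main theorem of \cite{yyn} (Theorem~10 there) states that, over a large enough field, the refined bound is attained at all the sink nodes simultaneously, whatever local encoding kernels are given. Its proof builds a basis of the codebook greedily, and it is the simplest earlier proof that we know. A companion result \cite[Theorem~12]{yyn}, with a much longer proof, starts from a classical code and constructs the kernels.

Other proofs of tightness design the codebook and the kernels together. Zhang \cite{zhang} gave an algebraic one. Matsumoto \cite{matsumoto} and Guang, Fu and Zhang \cite{gfz} find a system of edge-disjoint paths for each sink node and each error pattern, and then extend the algorithm of \cite{poly} to all these systems. Randomly chosen kernels are analyzed in \cite{matsumoto,balli,gfz}. Silva and Kschischang \cite{silva} obtain optimal codes from rank-metric codes. Their edges carry packets over the field of the kernels, so their construction does not cover arbitrary kernels with one symbol per edge.

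The field size has been reduced for general networks by Guang, Fu and Zhang \cite{gfz} and by Guang and Yeung \cite{gy}, who discard redundant error patterns. Particular families of networks are treated by Wei and Schwartz \cite{wei} and by Zhou and Fu \cite{zhou}.

\subsection{Paper Outline}

Our main purpose is a simpler proof of \cite[Theorem~10]{yyn}, including the field size obtained in its original proof. Call a nonzero message bad if, at some sink node, too few errors can imitate it. Over a field of the required size $q$, a random generator matrix has fewer than $q-1$ bad messages on average. Bad messages come in groups of $q-1$ scalar multiples, so some matrix has none.

The method is the textbook random-matrix proof of the Varshamov bound \cite{varshamov}. Wang and Jaggi \cite{wang} used it for asymptotic bounds in a different network error model, and \cite{yyn} remarks, without analysis, that its greedy algorithm can be randomized. Our observation is that a single draw gives the exact theorem with no loss in the field size.

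We then prove \cite[Theorem~12]{yyn} in full. The edge-by-edge scheme and its invariant are taken from \cite{yyn}, which builds on \cite{poly}. We express the invariant as the Hamming weight of one word, and this lets one short lemma replace the block-matrix calculations, the case analysis and the four lemmas of the original proof.

Lastly, we connect the two constructions by multiplying each source edge by a scalar. The scalars can be absorbed by the codebook or by the kernels. We have not seen this connection elsewhere, but its tools are standard: the determinant is the one used for linear matroid intersection (see \cite{harvey}), and multiplying determinants to satisfy many conditions at once is the method of \cite{alg,ho}.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:tight} contains the whole proof of the main theorem. Section~\ref{sec:second} treats the companion theorem, Section~\ref{sec:scale} treats rescaling, and Section~\ref{sec:conclusion} concludes.

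\section{Network Error-Correcting Problem}\label{sec:problem}

\subsection{Problem Formulation}

We use the model of \cite{yyn}. Vectors are row vectors over a field $\FF$ with $q$ elements, and $w_H$ is the Hamming weight. The network is a finite directed acyclic graph with edge set $\cE$, in which parallel edges are allowed. The edges entering and leaving a node $v$ form the sets $\In(v)$ and $\Out(v)$, and $\tail(e)$ is the node that edge $e$ leaves. There is a source node $s$ with $\In(s)=\emptyset$, and a nonempty set $\cT$ of sink nodes other than $s$. Put $n_s=|\Out(s)|$.

A \emph{linear network code} consists of a \emph{codebook} $\cC\subset\FF^{n_s}$ and of \emph{local encoding kernels} $\beta_{e',e}\in\FF$ for $e\notin\Out(s)$ and $e'\in\In(\tail(e))$. A codebook is \emph{linear} if it is a nonzero subspace. When the source node sends $\bx$ and the \emph{error vector} is $\bz\in\FF^{|\cE|}$, edge $e$ delivers the symbol
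\begin{equation}\label{eq:rec}
y_e(\bx,\bz)=
\begin{cases}
x_e+z_e, & e\in\Out(s),\\
\sum_{e'\in\In(\tail(e))}\beta_{e',e}\,y_{e'}(\bx,\bz)+z_e, & e\notin\Out(s).
\end{cases}
\end{equation}
These symbols are linear in $(\bx,\bz)$. Hence sink node $t$ receives
\begin{equation*}
\by_t(\bx,\bz)=[\,y_e(\bx,\bz):e\in\In(t)\,]=\bx\bF_{s,t}+\bz\bF_t
\end{equation*}
for certain \emph{transfer matrices} $\bF_{s,t}$ and $\bF_t$. For $e\in\Out(s)$, the symbols $x_e$ and $z_e$ enter \eqref{eq:rec} only through their sum. So the rows of $\bF_{s,t}$ are the rows of $\bF_t$ indexed by $\Out(s)$.

\begin{definition}
Let $\Phi_t(c)=\{\bz\bF_t:w_H(\bz)\le c\}$. The \emph{minimum distance} $d_{\min,t}$ at sink node $t$ is the least $c\geq 0$ such that $(\bx_1-\bx_2)\bF_{s,t}\in\Phi_t(c)$ for two distinct codewords $\bx_1,\bx_2$.
\end{definition}

For a linear codebook, the differences $\bx_1-\bx_2$ are just the nonzero codewords. An \emph{error pattern} is a set $\rho\subset\cE$, and $\rho^*$ is the space of error vectors that vanish outside $\rho$. For $0\le c\le|\cE|$ we have
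\begin{equation}\label{eq:count}
\Phi_t(c)=\bigcup_{|\rho|=c}\rho^*\bF_t,
\qquad\text{so that}\qquad
|\Phi_t(c)|\le\binom{|\cE|}{c}q^c .
\end{equation}

\subsection{Existing Results}

Sink node $t$ can correct all error vectors of weight at most $c$ exactly when $d_{\min,t}\ge 2c+1$ \cite{weight}. The \emph{refined Singleton bound} \cite{zhang,yyn} says that a code with $d_{\min,t}>0$ satisfies
\begin{equation*}
d_{\min,t}\le\rank(\bF_{s,t})-\log_q|\cC|+1 .
\end{equation*}
These two facts explain why the codes below are optimal. Neither is used in our proofs.

\section{Tightness of the Singleton Bound and the First Construction}\label{sec:tight}

\subsection{Tightness of the Singleton Bound}

\begin{theorem}[{\cite[Theorem~10]{yyn}}]\label{the:main}
Fix any local encoding kernels over $\FF$, let $r_t=\rank(\bF_{s,t})$, and let $\omega$ be an integer with $0<\omega\le\min_{t\in\cT}r_t$. If
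\begin{equation*}
q>N:=\sum_{t\in\cT}\binom{|\cE|}{r_t-\omega},
\end{equation*}
then there is a linear codebook with $q^\omega$ codewords such that $d_{\min,t}=r_t-\omega+1$ for every $t\in\cT$.
\end{theorem}

\begin{IEEEproof}
Draw an $\omega\times n_s$ matrix $\bG$ uniformly at random. Call a nonzero $\msg\in\FF^\omega$ \emph{bad} if $\msg\bG\bF_{s,t}\in\Phi_t(r_t-\omega)$ for some $t$. For a fixed $\msg\ne\bzero$, the vector $\msg\bG$ is uniform on $\FF^{n_s}$, so $\msg\bG\bF_{s,t}$ is uniform on a set of $q^{r_t}$ vectors. By \eqref{eq:count}, the expected number of bad messages is at most
\begin{equation}\label{eq:mean}
(q^\omega-1)\sum_{t\in\cT}\binom{|\cE|}{r_t-\omega}\frac{q^{r_t-\omega}}{q^{r_t}}<N\le q-1 .
\end{equation}
If one message is bad, then so are its $q-1$ nonzero multiples. Hence some $\bG$ has no bad message. This $\bG$ has rank $\omega$, because $\msg\bG=\bzero$ would make a nonzero $\msg$ bad, and its row space has $d_{\min,t}\ge r_t-\omega+1$ for every $t$.

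To see that equality holds, expand $\msg\bG\bF_{s,t}$ in terms of $r_t$ fixed independent rows of $\bF_{s,t}$. The coefficients are linear in $\msg$, so some $\msg\ne\bzero$ makes the first $\omega-1$ of them zero. Then $\msg\bG\bF_{s,t}$ is a combination of $r_t-\omega+1$ rows of $\bF_t$, and $d_{\min,t}\le r_t-\omega+1$.
\end{IEEEproof}

\textbf{Remark:} The condition $q>N$ cannot be relaxed to $q\ge N-1$. Join $s$ to a node $a$ by two edges, and join $a$ to each of $q+1$ sink nodes by one edge. Let these last edges carry $q+1$ pairwise nonproportional nonzero linear forms on $\FF^2$. With $\omega=r_t=1$ we get $N=q+1$. The difference of any two codewords is annihilated by one of the forms, so some sink node has minimum distance zero.

\subsection{The First Construction}

The construction consists of drawing $\bG$. By \eqref{eq:mean} and Markov's inequality, it fails with probability less than $N/(q-1)$, and the draw uses no knowledge of the kernels. It is a randomized construction, and we make no claim to improve the deterministic running times in \cite{yyn}.

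The error patterns enter the proof only through \eqref{eq:count}. If $\Phi_t(r_t-\omega)$ is covered by $N_t$ subspaces of dimension at most $r_t-\omega$, the same proof works with $N=\sum_tN_t$. It can therefore be combined with any method of discarding redundant patterns, such as those of \cite{gfz,gy}.

Table~\ref{tab:compare} compares the proof with earlier ones. The count \eqref{eq:count} also appears in \cite{yyn}. What we remove is the work that follows it there.

\begin{table}[htb]
\renewcommand{\arraystretch}{1.3}
\caption{Proofs that the refined Singleton bound is attained.}\label{tab:compare}
\centering
\begin{tabular}{l||l|p{9cm}}
\hline
 & Kernels & Steps\\
\hline\hline
\cite{matsumoto,gfz} & designed & Find disjoint paths for each sink node and error pattern; keep a matrix of full rank for each such pair; induct on the edges.\\
\hline
\cite[Theorem~10]{yyn} & arbitrary & Pull the error sets back to the source node and bound their sizes; bound their sums with each partial codebook; choose the basis vectors in turn; verify the distance by induction on the dimension.\\
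\hline
Theorem~\ref{the:main} & arbitrary & Bound one expectation, namely \eqref{eq:mean}.\\
\hline
\end{tabular}
\end{table}

\section{The Second Construction}\label{sec:second}

Now the codebook is given and the kernels are to be chosen.

\subsection{Iterative Formulation}

For each sink node $t$, fix some edge-disjoint paths from $s$ to $t$. In this section $r_t\ge1$ denotes their number. Let $\sigma_t\subset\Out(s)$ be the set of their first edges, and let $\bx_{\sigma_t}$ be the restriction of $\bx$ to $\sigma_t$.

Order $\cE$ from upstream to downstream, starting with $\Out(s)$. For $0\le i\le|\cE|-n_s$, let $\cE^i$ consist of the first $n_s+i$ edges. For an error vector $\bz$ on $\cE^i$, let $\by_t^i(\bx,\bz)\in\FF^{r_t}$ list, for each path to $t$, the symbol delivered by its last edge in $\cE^i$. In particular, $\by_t^0(\bx,\bz)=(\bx+\bz)_{\sigma_t}$.

Given target distances $d_t$, the \emph{feasible condition} of \cite{yyn} at stage $i$ is as follows. For every $t$ and every nonzero codeword $\bx$, the vector $\by_t^i(\bx,-\bz)$ must remain nonzero after a set $\cL$ of its components is deleted, whenever $w_H(\bz)+|\cL|\le d_t-1$. A vector becomes zero exactly when $\cL$ contains its support, and the sign of $\bz$ is immaterial. So, in terms of the word
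\begin{equation*}
\bc_t^i(\bx,\bz)=\bigl(\bz,\ \by_t^i(\bx,\bz)\bigr)\in\FF^{\,n_s+i+r_t},
\end{equation*}
the feasible condition says precisely that
\begin{equation}\label{eq:feasible}
w_H\bigl(\bc_t^i(\bx,\bz)\bigr)\ge d_t
\end{equation}
for all $t$, all nonzero codewords $\bx$ and all $\bz$.

\subsection{Preserving the Minimum Distance}

It costs nothing to give each sink node its own codebook. When the codebooks coincide, the next statement is \cite[Theorem~12]{yyn}, and its hypothesis \eqref{eq:start} is the one written there as $d^0_{\min,t}\ge d_t$.

\begin{theorem}\label{the:second}
For each $t\in\cT$, let $d_t\geq 1$ and let $\cC_t$ be a linear codebook such that
\begin{equation}\label{eq:start}
w_H(\bx_{\sigma_t})\ge d_t\quad\text{for all nonzero }\bx\in\cC_t .
\end{equation}
If
\begin{equation}\label{eq:q2}
q>\sum_{t\in\cT}\binom{r_t+|\cE|-2}{d_t-1},
\end{equation}
then there are local encoding kernels for which \eqref{eq:feasible} holds at every stage $i$, for all $t$, all nonzero $\bx\in\cC_t$ and all $\bz$. With these kernels, $\cC_t$ has minimum distance at least $d_t$ at sink node $t$.
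\end{theorem}

Take $d_t=1$ and let $\cC_t$ consist of all the vectors that vanish outside $\sigma_t$. This gives the error-free result of \cite{poly} in the following form.

\begin{corollary}\label{cor:free}
If $q>|\cT|$, there are local encoding kernels such that, for every $t$, the rows of $\bF_{s,t}$ indexed by $\sigma_t$ are linearly independent.
\end{corollary}

\textbf{Remark:} Suppose that $r_t=\mf(s,t)$, the largest possible number of edge-disjoint paths. These kernels then have $\rank(\bF_{s,t})=\mf(s,t)$, since the error-free received vector is a function of the symbols on a minimum cut. As $N\ge|\cT|$, Theorem~\ref{the:main} yields a code with $d_{\min,t}=\mf(s,t)-\omega+1$ for all $t$, whenever $0<\omega\le\min_t\mf(s,t)$ and $q>N$.

\subsection{Proof of Theorem~\ref{the:second}}

In a classical linear code, a word of minimum weight is determined by its support up to a scalar (see, e.g., \cite{ab}). We need a relative form of this fact.

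\begin{lemma}\label{lem:support}
Let $d\ge1$, and let $U$ be a vector space of pairs $(\bx,\bc)$ in which $\bx\ne\bzero$ implies $w_H(\bc)\ge d$. Suppose that $(\bx,\bc),(\bx',\bc')\in U$, that $\bx'\ne\bzero$, and that $\bc$ and $\bc'$ have the same support, of size $d$. Then $(\bx,\bc)$ is a multiple of $(\bx',\bc')$.
\end{lemma}

\begin{IEEEproof}
For $j$ in the support, put $a_j=c_j/c'_j$. Then $w_H(\bc-a_j\bc')<d$, so $\bx=a_j\bx'$. Since $\bx'\ne\bzero$, all the $a_j$ are equal.
\end{IEEEproof}

The lemma allows nonzero pairs of small weight with $\bx=\bzero$. Such pairs do occur here, for instance when an error never reaches the paths to $t$.

\begin{IEEEproof}[Proof of Theorem~\ref{the:second}]
At stage $0$, \eqref{eq:feasible} follows from \eqref{eq:start} and the triangle inequality. Suppose that it holds at stage $i-1$, and let $e$ be the next edge. Write an error vector on $\cE^i$ as $(\bz,z_e)$. Then
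\begin{equation*}
y_e=\bu(\bx,\bz)\cdot\bk+z_e,
\end{equation*}
where $\bu(\bx,\bz)$ lists the symbols entering $\tail(e)$, and $\bk$ lists the kernels $\beta_{e',e}$ to be chosen. This choice does not affect the earlier stages.

If no path to $t$ uses $e$, the word of $t$ only gains the component $z_e$, and \eqref{eq:feasible} persists. Otherwise, let $p$ be the edge before $e$ on that path. The word loses the component $y_p$ and gains the two components $z_e$ and $\bu\cdot\bk+z_e$. Its weight drops by at most one, and does not drop if $y_p=0$ or $\bu\cdot\bk\ne0$. Thus we need $\bu(\bx,\bz)\cdot\bk\ne0$ only for the pairs $(\bx,\bz)$ with
\begin{equation}\label{eq:critical}
\bx\in\cC_t\setminus\{\bzero\},\qquad
w_H\bigl(\bc_t^{i-1}(\bx,\bz)\bigr)=d_t,\qquad
y_p(\bx,\bz)\ne0 .
\end{equation}

The word $\bc_t^{i-1}$ has at most $r_t+|\cE|-1$ components, and \eqref{eq:critical} prescribes one position of its support. This leaves at most $\binom{r_t+|\cE|-2}{d_t-1}$ supports. Apply Lemma~\ref{lem:support} to the space of all $(\bx,\bc_t^{i-1}(\bx,\bz))$ with $\bx\in\cC_t$. As $\bz$ is part of the word, each support determines $(\bx,\bz)$, and hence $\bu(\bx,\bz)$, up to a scalar. Moreover $\bu(\bx,\bz)\ne\bzero$, because $y_p$ is one of its components. Each support therefore excludes at most a fraction $1/q$ of the vectors $\bk$. By \eqref{eq:q2}, some $\bk$ is excluded by no sink node, which completes the induction.

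At the last stage, $\by_t^i$ is part of the received vector $\by_t$. If $\bx\bF_{s,t}=\bz\bF_t$ for a nonzero $\bx\in\cC_t$, then $\by_t(\bx,-\bz)=\bzero$, and \eqref{eq:feasible} gives $w_H(\bz)\ge d_t$.
\end{IEEEproof}

\section{Both Constructions by Rescaling}\label{sec:scale}

In this section both the codebook and the kernels are given, and we choose only one scalar $\lambda_e$ for each $e\in\Out(s)$. Write $\bL$ for the diagonal matrix of these scalars.

\subsection{Rescaling the Source Edges}

\begin{theorem}\label{the:scale}
Fix local encoding kernels and a linear codebook $\cC$. For each $t\in\cT$, let $\sigma_t\subset\Out(s)$ index linearly independent rows of $\bF_{s,t}$, and suppose that $w_H(\bx_{\sigma_t})\ge d_t\ge1$ for all nonzero $\bx\in\cC$. If
\begin{equation}\label{eq:q3}
q>M:=\sum_{t\in\cT}\binom{|\cE|}{d_t-1},
\end{equation}
then there is a diagonal matrix $\bL$ such that
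\begin{equation}\label{eq:scaled}
\bx\bL\bF_{s,t}\notin\Phi_t(d_t-1)\quad\text{for all $t\in\cT$ and all nonzero $\bx\in\cC$.}
\end{equation}
If $q>M+1$, then $\bL$ can be taken invertible.
\end{theorem}

\begin{IEEEproof}
Let $\omega=\dim\cC$ and let $\bG$ be an $\omega\times n_s$ generator matrix. For each of the $M$ pairs $(t,\rho)$ with $|\rho|=d_t-1$, take a matrix $\bH$ whose left null space is $\rho^*\bF_t$. By \eqref{eq:count}, it is enough that all the matrices $\bG\bL\bF_{s,t}\bH$ have rank $\omega$.

Consider one pair. Multiplication by $\bH$ lowers the dimension of a subspace by at most $d_t-1$. So we can delete at most $d_t-1$ edges from $\sigma_t$ to get a set $S$ that indexes independent rows of $\bF_{s,t}\bH$. No nonzero codeword vanishes on $S$. Hence $\bG\bL\bF_{s,t}\bH$ has rank $\omega$ when $\lambda_e=1$ on $S$ and $\lambda_e=0$ elsewhere. One of its $\omega\times\omega$ minors is therefore a nonzero polynomial in the $\lambda_e$. By the Cauchy-Binet formula, this minor has degree at most one in each variable.

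The product of the $M$ minors is nonzero and has degree at most $M<q$ in each variable, so it does not vanish on all of $\FF^{n_s}$. If $q>M+1$, we may include the further factor $\prod_e\lambda_e$.
\end{IEEEproof}

\subsection{Absorbing the Scalars}

Absorbing the scalars into the codebook gives a structured form of Theorem~\ref{the:main}, under a slightly stronger condition on $q$.

\begin{corollary}\label{cor:grs}
In the setting of Theorem~\ref{the:main}, let $q>N+1$ and let $\cC$ be any classical linear $[n_s,\omega]$ maximum distance separable code over $\FF$. For some invertible diagonal $\bL$, the codebook $\cC\bL$ has $d_{\min,t}=r_t-\omega+1$ for all $t$. In particular, if also $q\ge n_s$, the codebook can be a generalized Reed-Solomon code with any prescribed distinct evaluation points.
\end{corollary}

\begin{IEEEproof}
Let $\sigma_t$ index $r_t$ independent rows of $\bF_{s,t}$. A nonzero codeword has at most $\omega-1$ zeros, so Theorem~\ref{the:scale} applies with $d_t=r_t-\omega+1$ and $M=N$. Equality follows as in the proof of Theorem~\ref{the:main}.
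\end{IEEEproof}

Absorbing them into the kernels reduces the second design problem to its error-free case.

\begin{corollary}\label{cor:kernels}
Fix paths as in Section~\ref{sec:second}, and let a single linear codebook $\cC$ satisfy \eqref{eq:start}, with $d_t\geq1$, for every $t$. If \eqref{eq:q3} holds, there are local encoding kernels for which $\cC$ has $d_{\min,t}\ge d_t$ for all $t$.
\end{corollary}

\begin{IEEEproof}
Since $q>M\ge|\cT|$, we can take kernels $\beta_{e',e}$ from Corollary~\ref{cor:free} and then $\bL$ from Theorem~\ref{the:scale}. Put $\lambda_e=1$ for $e\notin\Out(s)$, and define new kernels $\beta'_{e',e}=\lambda_{e'}\beta_{e',e}$, with edge symbols $y'_e$. Given $\bz$, put $\tilde z_e=\lambda_ez_e$. Then
\begin{equation*}
\lambda_e\,y'_e(\bx,\bz)=y_e(\bx\bL,\tilde\bz)\quad\text{for all }e\in\cE,
\end{equation*}
because both sides satisfy \eqref{eq:rec} with the old kernels and the input $(\bx\bL,\tilde\bz)$. If $\bx\in\cC$ is nonzero and $\by'_t(\bx,\bz)=\bzero$, it follows that $\by_t(\bx\bL,\tilde\bz)=\bzero$. By \eqref{eq:scaled}, $w_H(\bz)\ge w_H(\tilde\bz)\ge d_t$.
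\end{IEEEproof}

\textbf{Remark:} The sum in \eqref{eq:q3} never exceeds the sum in \eqref{eq:q2}, and it is strictly smaller if some sink node has $r_t\ge3$ and $d_t\ge2$. Corollary~\ref{cor:kernels} concerns only the distances at the sink nodes. It does not assert the feasible condition, for which we rely on Theorem~\ref{the:second}.

\section{Concluding Remarks}\label{sec:conclusion}

For arbitrary local encoding kernels and $q>N$, the tightness of the refined Singleton bound follows from one expectation. The distance-preserving construction rests on the fact that a word of minimum weight is determined, up to a scalar, by its support. Under the field size conditions of Section~\ref{sec:scale}, both design problems are also solved by rescaling the source edges.

Our field sizes still grow with the number of error patterns, as do those of \cite{yyn}. We also do not know whether the algebraic structure of the codebooks in Corollary~\ref{cor:grs} can be used to decode efficiently at the sink nodes.

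\end{document}
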